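\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ad}{e^{\mathrm{ad}}}
\newcommand{\non}{e^{\mathrm{non}}}
\DeclareMathOperator{\tr}{tr}

\title{The Largest Possible Gain from Active Sampling\\ in Monte Carlo Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo method can draw all of its evaluation points in advance, or it can use the values it has seen to choose the next point. For integration over a convex, symmetric class of functions, it was long unknown whether the second option can improve the worst-case error. Heinrich showed that with $n$ evaluations it can, by a factor of about $n^{1/4}$. We determine the largest possible gain over compact classes: it is of order $\sqrt n$, with no logarithmic factors. Every adaptive method can be replaced by a non-adaptive one that uses $11n$ evaluations and has error at most $C\sqrt n$ times as large. Conversely, an active policy of the kind used for cost-aware model evaluation gains a factor $c\sqrt n$. More generally, for linear problems with any set of permitted linear queries, inputs of type $p$, and outputs of cotype $q<\infty$, the largest gain is of order $n^{1/p-1/q}$. In particular, adaptivity gains only constant factors for integration in separable reproducing kernel Hilbert spaces.
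\end{abstract}

\section{Introduction}

Estimating a mean from a limited number of expensive evaluations is a basic task in numerical analysis, statistics, and the evaluation of AI systems. A common strategy is to spend part of the budget on finding out where the uncertainty lies, and the rest on those places. In this paper, we ask how much any such strategy can achieve. We use the standard setting of information-based complexity, where the integrand belongs to a known convex, symmetric class and a method is judged by its worst-case expected error. Informally, we solve the following problem:
\begin{align*}
\text{maximize}\quad&\frac{\text{Error of the best non-adaptive Monte Carlo method}}{\text{Error of the best adaptive Monte Carlo method}}\quad\text{over all classes,}\\
\text{subject to}\quad&\text{both methods having a budget of order } n.
\end{align*}

Our starting point is the analysis of active evaluation by Angelopoulos, Eisenstein, Berant, Agarwal, and Fisch~\cite{source}. They divide a budget between a cheap \emph{weak rater}, applied to every input, and an expensive \emph{strong rater}, applied with probability proportional to the root of the weak rater's uncertainty. They find that the advantage over uniform sampling grows as that uncertainty becomes more uneven. We use this mechanism to design function classes on which adaptivity is as useful as possible. A separate argument shows that no other mechanism does better.

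\paragraph{Related work.}
For deterministic methods on convex, symmetric classes, adaptivity does not help to compute a linear functional~\cite{bakhvalov}, and it gains at most a factor of two for a linear operator~\cite{tww}. Whether a similar statement holds for randomized methods became known as the adaption problem~\cite{novak,nw}. Heinrich showed that it does not. Up to logarithms, he obtained gaps of $n^{1/8}$ for parametric integration~\cite{h1}, $n^{1/2}$ for vector-valued approximation~\cite{h2}, and $n^{1/4}$ for ordinary integration~\cite{h3}. The last paper is the closest to ours. It uses mixed-norm spaces and a two-stage method that first estimates the norms of the rows, and our first example refines that construction.

When \emph{all} linear functionals may be queried, more is known. Kunsch, Novak, and Wnuk~\cite{knw} and Kunsch and Wnuk~\cite{kw} obtained gaps for the approximation of vectors, the largest being $n$ up to logarithms. Krieg, Novak, and Ullrich~\cite{knu} used widths to bound the joint gain from adaptivity and randomization, and showed that one power of $n$ is the limit on symmetric classes. Those bounds do not cover integration from function values, since with unrestricted queries one can simply ask for the integral. To our knowledge, $n^{1/4}$ was the largest known gap for integration, and no general upper bound was known.

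\paragraph{Contributions.}
We prove an upper bound on the gain from adaptivity that holds for an arbitrary set of permitted queries (Proposition~\ref{prop:upper}). We then attain it up to a constant factor with an active policy (Proposition~\ref{prop:lower}). For integration, the two results give the order $\sqrt n$. We also construct a single integration problem on which the adaptive and non-adaptive convergence exponents differ by the full $1/2$ (Proposition~\ref{prop:rate}). Appendix~\ref{app:extra} shows that the compactness assumption in the upper bound cannot simply be removed. The main proofs are in Appendix~\ref{app:proofs}.

\section{Limits on the gain from active sampling}

We first describe the model, and then state the upper bound.

\subsection{Basic notation}

A \emph{problem} consists of a nonempty convex set $F=-F$ in a real Hausdorff topological vector space $X$, a linear map $S$ from $X$ to a normed space $Y$, and a set $\Lambda$ of linear functionals on $X$. The goal is to approximate $Sf$ for an unknown $f\in F$ by querying members of $\Lambda$. In an \emph{integration problem}, $X$ consists of functions on a probability space, $S$ is the integral, and $\Lambda$ is the set of point evaluations.

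We call a problem \emph{compact} if $F$ is compact and metrizable, and the restrictions to $F$ of $S$ and of each $\lambda\in\Lambda$ are continuous. This covers every closed bounded $F$ in finite dimension, and integration over compact subsets of $C([0,1]^d)$. With the weak topology, it also covers integration over the unit ball of any separable reflexive space on which the integral and the point evaluations are bounded.

An \emph{adaptive algorithm} with budget $n$ draws a random seed $\omega$. For $k=1,\dots,n$, it chooses $\lambda_k\in\Lambda$ as a function of $(\omega,y_1,\dots,y_{k-1})$ and observes $y_k=\lambda_k(f)$. It then outputs $\varphi(\omega,y)\in Y$. The algorithm is \emph{non-adaptive} if the queries depend on $\omega$ alone. We make the usual measurability assumption: the rules are defined for all real answers, and $\lambda_k(f)$ and $\|v-\varphi\|$ are measurable in $(\omega,y)$ for fixed $f\in X$ and $v\in Y$. We write $\ad_n$ and $\non_n$ for the infimum of
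\[
\sup_{f\in F}\big(\E\|Sf-\varphi\|^2\big)^{1/2}
\]
over adaptive and non-adaptive algorithms with budget $n$.

Let $\|\cdot\|_F$ be the Minkowski functional of $F$, and let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussians. For $1\le p\le 2\le q\le\infty$ and $T,K\ge1$, we use the following forms of type and cotype:
\begin{align}
\E\Big\|\sum_{i\le k}\gamma_if_i\Big\|_F&\le Tk^{1/p}&&\text{for all $k$ and }f_1,\dots,f_k\in F,\label{eq:type}\\
\sum_{i\le k}\|v_i\|&\le Kk^{1-1/q}\,\E\Big\|\sum_{i\le k}\gamma_iv_i\Big\|&&\text{for all $k$ and }v_1,\dots,v_k\in Y.\label{eq:cotype}
\end{align}
Every problem satisfies these with $p=T=1$, $q=\infty$, and $K=\sqrt{\pi/2}$. With the same constants, a Hilbert ball has $p=2$, the target $Y=\R$ has $q=2$, and the target $Y=\ell_q$ has exponent $q$.

\subsection{Replacing an adaptive algorithm by a non-adaptive one}

The next proposition bounds the gain from adaptivity in terms of $p$ and $q$. The bound does not depend on the dimension or on the query set.

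\begin{proposition}\label{prop:upper}
There is an absolute constant $C$ such that every compact problem satisfying \eqref{eq:type} and \eqref{eq:cotype} has, for all $n\ge1$,
\[
\non_{11n}\le C\,TK\,n^{1/p-1/q}\,\ad_n .
\]
\end{proposition}

\begin{corollary}\label{cor:cases}
There is an absolute constant $C$ such that:
\begin{enumerate}
\item[(i)] $\non_{11n}\le Cn\,\ad_n$ for every compact problem;
\item[(ii)] $\non_{11n}\le C\sqrt n\,\ad_n$ for every compact integration problem;
\item[(iii)] $\non_{11n}\le C\,\ad_n$ for integration over the unit ball of a separable reproducing kernel Hilbert space on which the integral is bounded.
\end{enumerate}
\end{corollary}

\begin{remark}
The factor $11$ is needed only to control the second moment. For each $\delta\in(0,1)$ and $\varepsilon>\ad_n$, the proof gives a non-adaptive linear algorithm with $n$ queries whose error on each $f\in F$ is at most $C_\delta TKn^{1/p-1/q}\varepsilon$ with probability at least $1-\delta$. All of our results also hold for mean absolute error, because the proofs bound first moments from below and second moments from above.
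\end{remark}

The idea of the proof is as follows. By a minimax argument, we may assume that $f$ is drawn from a known prior. We draw a sample from that prior, of size a large multiple of $n$, and run the adaptive algorithm on a Gaussian combination of the sample. This is a simulation and costs no queries to $f$. Since the algorithm is accurate, its queries support a linear rule that fits the sample well.

The difficulty is that the algorithm may have tailored its queries to the sample. However, the leverage scores of $n$ linear queries sum to at most $n$, however the queries were chosen. Deleting a typical member of the sample therefore hardly changes the law of the run. It follows that the rule also works on a fresh draw from the prior.

\paragraph{Takeaways.}
A large gain from adaptivity requires inputs that are far from type $2$ or outputs that are far from cotype $2$. Each can contribute at most $\sqrt n$, and for integration only the first is available.

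\section{Comparing active and non-active sampling on extremal problems}

We now construct problems that attain the upper bound. In each, the input is divided into strata. A few cheap queries reveal the size of a stratum, but they leave its contribution to the integral uncertain.

\subsection{Quadratic strata}\label{sec:quadratic}

Consider functions on $\{1,\dots,M\}\times\R^d$ of the form $f(i,z)=z^\top Q_iz$, with $Q_i$ symmetric. Let $s_i$ be the Frobenius norm of $Q_i$, and set
\[
F=\Big\{f:\sum_is_i^p\le1\Big\},\qquad H_i=\tr Q_i .
\]
Under the product of the uniform and standard Gaussian measures, the integral of $f$ is $M^{-1}\sum_iH_i$.

The strong rater computes $H_i$ exactly from the $d$ values at the coordinate vectors. The weak rater evaluates $f(i,\cdot)$ at $r\ll d$ independent Gaussian points and reports the largest absolute value $v_i$. This number plays the role of the root uncertainty in~\cite{source,zrnic}. We apply the weak rater to every stratum, draw $I_1,\dots,I_m$ independently from the policy $\pi$ below, and return $\hat\theta$:
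\begin{equation}\label{eq:active}
\pi_i=\frac{v_i}{\sum_jv_j},\qquad \hat\theta=\frac1m\sum_{t=1}^m\frac{H_{I_t}}{M\pi_{I_t}} .
\end{equation}
If all $v_i$ vanish, we return $0$. Sampling with replacement, as in~\cite{hh}, keeps the cost at most $rM+dm$ on every run.

\begin{proposition}\label{prop:lower}
Fix $1\le p\le2\le q<\infty$ and an integer $A\ge1$. There is $c>0$ such that, for all large $n$, some finite-dimensional compact problem with point evaluations satisfies \eqref{eq:type} and \eqref{eq:cotype} with $T=1$ and $K=\sqrt{\pi/2}$, has $\non_{An}>0$, and has
\[
\non_{An}\ge c\,n^{1/p-1/q}\,\ad_n .
\]
For $q=2$, it can be taken to be an integration problem.
\end{proposition}

Taking $p=1$, $q=2$, and $A=11$ answers the question in the introduction.

\begin{corollary}
The supremum of $\non_{11n}/\ad_n$ over compact integration problems, with $0/0=0$, is $\Theta(\sqrt n)$ as $n\to\infty$.
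\end{corollary}

The improvement over~\cite{h3} comes from the cost of the weak rater. In a full mixed-norm ball, a row can vanish at most points and still have a substantial mean, so the first stage needs many samples per row. A quadratic form is rarely much smaller than its norm, so a constant number of samples is enough.

\subsection{Sketched strata}

The problem in Proposition~\ref{prop:lower} depends on the budget. To separate the convergence rates on one fixed problem, the policy must also work when there are far more strata than queries. We arrange this with a weak rater that reports the total size of a group of strata.

\begin{proposition}\label{prop:rate}
For every $\alpha>0$ there are a compact integration problem and constants $c,C>0$ such that, for all $n\ge2$,
\[
cn^{-\alpha}\le\non_n\le Cn^{-\alpha}\qquad\text{and}\qquad \ad_n\le C\Big(\frac{\log^5n}{n}\Big)^{\alpha+1/2}.
\]
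\end{proposition}

By Corollary~\ref{cor:cases}, the exponent $\alpha+1/2$ cannot be increased.

\paragraph{Takeaways.}
Sampling in proportion to a cheap uncertainty estimate attains the largest possible order of gain for integration. At a given budget, two rounds of queries suffice.

\section{Conclusion}

For integration over compact, convex, symmetric classes, the largest gain from adaptivity is of order $\sqrt n$, and the largest gain in the convergence exponent is $1/2$. For operators, the order is $n^{1/p-1/q}$ when $q<\infty$.

Some finer questions remain. Our second-moment bound compares budgets $n$ and $11n$, and we have not optimized either this factor or $C$. For arbitrary normed targets, Proposition~\ref{prop:lower} with large $q$ shows that the exponent in Corollary~\ref{cor:cases}(i) is optimal, but it does not determine logarithmic factors. Finally, the gain can be infinite on unbounded classes (Proposition~\ref{prop:noncompact}), and we do not treat bounded classes that fail our compactness condition.

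\appendix

\section{Additional theoretical results}\label{app:extra}

\subsection{Three Gaussian estimates}

Let $\gamma$ be standard Gaussian in $\R^N$, let $\|\cdot\|$ be a seminorm, and let $|\cdot|$ be the Euclidean norm. For every orthogonal projection $\Pi$ and every vector $x$,
\begin{equation}\label{eq:jensen}
\E\|\Pi\gamma\|\le\E\|\gamma\|,\qquad \|x\|\le\sqrt{\pi/2}\,|x|\,\E\|\gamma\|.
\end{equation}
The first inequality is Jensen's, and the second is its rank-one case. The Gaussian Poincar\'e inequality~\cite{blm} bounds the variance of a Lipschitz function of $\gamma$ by its squared Lipschitz constant. Hence
\begin{equation}\label{eq:moment}
\E\|\gamma\|^2\le(1+\pi/2)(\E\|\gamma\|)^2\le4(\E\|\gamma\|)^2.
\end{equation}
Finally, if $Q$ is symmetric with Frobenius norm $s>0$, then
\begin{equation}\label{eq:smallball}
\Pr(|\gamma^\top Q\gamma|\le ts)\le(2t\sqrt N)^{1/2}.
\end{equation}
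To see this, diagonalize $Q$ so that its first eigenvalue has modulus at least $s/\sqrt N$. Given the other coordinates, $\gamma_1^2$ must lie in an interval of length at most $2t\sqrt N$. An interval of length $x$ has probability at most $\sqrt x$.

\subsection{Deleting one coordinate of a Gaussian input}

Fix a linear map $U:\R^N\to X$ and an adaptive algorithm with budget $n$. A \emph{transcript} $\tau=(\omega,y)$ determines the queries $\lambda_1,\dots,\lambda_n$. Define $b_k\in\R^N$ by $\langle b_k,x\rangle=\lambda_k(Ux)$. Let $V$ be the span of the $b_k$, and let $\Pi$ be the orthogonal projection onto $V$. With $e_i$ the coordinate vectors, put
\[
\ell_i=\Pi_{ii},\qquad r_i=(I-\Pi)e_i,\qquad\text{so that}\quad\sum_i\ell_i\le n,\quad|r_i|^2=1-\ell_i.
\]
Let $\mu$ be the minimum-norm least-squares solution of $\langle b_k,\mu\rangle=y_k$, $k\le n$. All of these are functions of $\tau$. Let $P$ be the law of $\tau$ on the input $U\gamma$, and let $P^i$ be its law when $\gamma_i$ is replaced by $0$.

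\begin{lemma}\label{lem:delete}
The following hold, with expectations taken under $P$.
\begin{enumerate}
\item[(a)] Given $\tau$, the vector $\gamma$ is Gaussian with mean $\mu$ and covariance $I-\Pi$.
\item[(b)] Let $C_i=\{\ell_i\le1/2,\ |\mu_i|\le1\}$. For every measurable set $B$ of transcripts,
\[
P^i(B)\le3\,\E\ell_i+P(B\cap C_i).
\]
\item[(c)] If $\ell_i<1$ and $x\in V$, then the shortest vector in $x+V^\perp$ with $i$th coordinate $0$ is $x-x_ir_i/(1-\ell_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given the seed and the earlier answers, the next query is fixed. The claim therefore follows by induction from ordinary Gaussian conditioning. In particular, the conditional law of each answer is the same as if the queries made so far had been fixed in advance. The same holds under $P^i$.

(b) Let $V_k$ be the span of $b_1,\dots,b_k$. The event $\{e_i\notin V_k\}$ is determined before $y_k$ is observed, and it decreases with $k$ to $\{\ell_i<1\}$. On this event, deleting the $i$th coordinate is injective on $V_k$. Thus, if $b_k\in V_{k-1}$, then $y_k$ is the same linear function of the earlier answers under $P$ and $P^i$. Otherwise, its conditional law is a nondegenerate Gaussian under both.

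It follows that on $\{\ell_i<1\}$, the measure $P^i$ has a density with respect to $P$, given by the product of the conditional density ratios. This product is the likelihood ratio for the fixed list $b_1,\dots,b_n$. By Bayes' formula, that ratio is the posterior density of $\gamma_i$ at $0$ divided by its prior density at $0$:
\[
\frac{dP^i}{dP}=(1-\ell_i)^{-1/2}\exp\Big(-\frac{\mu_i^2}{2(1-\ell_i)}\Big).
\]
On $C_i$, this is at least $1-\mu_i^2\ge0$. Therefore
\[
P^i(B)\le1-P^i(C_i\setminus B)\le1-\E\big[\mathbf 1_{C_i}(1-\mu_i^2)\big]+P(B\cap C_i).
\]
We have $\mathbf 1_{C_i}(1-\mu_i^2)\ge1-2\ell_i-\mu_i^2$ pointwise. By (a), $1=\E\gamma_i^2=\E\mu_i^2+\E(1-\ell_i)$, so $\E\mu_i^2=\E\ell_i$. This proves (b).

(c) For $w\in V^\perp$, we have $|x+w|^2=|x|^2+|w|^2$ and $w_i=\langle w,r_i\rangle$. The shortest such $w$ with $w_i=-x_i$ is $-x_ir_i/|r_i|^2$.
\end{proof}

\subsection{An infinite gain without compactness}

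\begin{proposition}\label{prop:noncompact}
For every $N\ge1$ there is a problem with $Y=\R$ and a closed, unbounded, finite-dimensional $F$ such that $\ad_2=0$ and $\non_N=1$.
\end{proposition}

\begin{proof}
An input is a pair $(c,Q)$, where $|c|\le1$ and $Q$ is block diagonal with $N$ arbitrary symmetric blocks $Q_k$ of order $N+1$. The target is $c$. The queries are $z^\top Qz$ for any $z$, and $c+\sum_kj^{-k}\tr Q_k$ for any integer $j\ge1$.

Given $\delta>0$, an adaptive algorithm observes $v=|z^\top Qz|$ at a Gaussian $z$. It then makes a query of the second kind with $j>v/\delta^2$, and clips the answer to $[-1,1]$. By \eqref{eq:smallball}, its error is $O_N(\delta)$ except with probability $O_N(\sqrt\delta)$. Hence $\ad_2=0$.

Now fix $N$ queries. Choose unit vectors $x_k$ orthogonal to the $k$th block of every queried $z$. Choose numbers $t_k$ with $1+\sum_kt_kj^{-k}=0$ for every queried $j$. All queries vanish on $(1,Q^0)$, where $Q^0_k=t_kx_kx_k^\top$. So $(1,Q)$ and $(-1,Q-2Q^0)$ give the same answers.

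Let $c$ be a random sign, and let $Q$ be $R$ times a standard Gaussian element of the space of block diagonal symmetric matrices. As $R\to\infty$, the total variation distance between $Q$ and $Q-2Q^0$ tends to $0$. The mean absolute error therefore has limit inferior at least $1$. Fatou's lemma extends this to random lists of queries, and the output $0$ attains error $1$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Fix $\varepsilon>\ad_n$ and an adaptive algorithm with budget $n$ whose mean absolute error is at most $\varepsilon$ on $F$. Put
\[
\Theta=2000\,TKn^{1/p-1/q}\varepsilon,\qquad E_0=\max_{f\in F}\|Sf\|,\qquad R=1+E_0/\Theta .
\]
A \emph{linear rule} is a map $Lf=\sum_{k\le n}\lambda_k(f)g_k$ with fixed $\lambda_k\in\Lambda$ and $g_k\in Y$. Its loss
\[
\psi_L(f)=\min\big(\|Sf-Lf\|/\Theta,\ R\big)^{3/8}
\]
is continuous on $F$. Steps 1--4 show that for every Borel probability measure $\nu$ on $F$, some linear rule has $\int\psi_L\,d\nu\le211$.

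\medskip\noindent\textbf{Step 1: A random linear rule.}
For $j=0,\dots,J=\lceil\log_2R\rceil$, let
\[
m_j=2^jn,\qquad a_j=\frac{2^{-j/2}}{500\,Tm_j^{1/p}} .
\]
Draw a sample $\Xi$ made of $J+1$ independent groups. Group $j$ consists of $N_j\sim\mathrm{Poisson}(m_j)$ independent draws from $\nu$. List all the draws as $f_1,\dots,f_N$, and define $U:\R^N\to X$ by $Ue_i=a_jf_i$ for $i$ in group $j$.

Run the adaptive algorithm on $U\gamma$, and use the notation of Lemma~\ref{lem:delete}. For $f\in X$, let $\beta(f)$ be the minimum-norm least-squares solution of $\lambda_k(U\beta)=\lambda_k(f)$, $k\le n$. Then $Lf=SU\beta(f)$ is a linear rule determined by $(\Xi,\tau)$.

All quantities below are measurable. Indeed, $\lambda_k(f)$ is measurable in $(\omega,y)$ and continuous on the compact metric space $F$, so it is jointly measurable. Also, $\|\cdot\|_F$ is lower semicontinuous because $F$ is closed.

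Let $w(\Xi)=\E_\gamma\|U\gamma\|_F$. Call $(\Xi,\tau)$ \emph{tame} if $w(\Xi)\le1/64$ and $\|U\mu\|_F\le1/4$. By \eqref{eq:type} and Jensen's inequality,
\[
\E\|U\mu\|_F\le\E w(\Xi)\le\sum_ja_jTm_j^{1/p}\le\frac{3.5}{500}.
\]
Markov's inequality gives $\Pr(\text{tame})\ge1-68\cdot3.5/500>1/2$.

\medskip\noindent\textbf{Step 2: The rule fits the sample.}
Fix $\Xi$. Let $\gamma'$ be a fresh standard Gaussian vector, with expectation $\E'$, and define
\[
\rho_i=SUr_i,\qquad Z=U(I-\Pi)\gamma',\qquad D(\tau)=\E'\|SZ\|=\E'\Big\|\sum_i\gamma_i'\rho_i\Big\|.
\]
Let $G$ be the event that $w(\Xi)\le1/32$ and $\|U\mu\|_F<1/2$. We claim that
\begin{equation}\label{eq:fit}
\E[\mathbf 1_GD\mid\Xi]\le2\varepsilon .
\end{equation}
Given $\tau$, the input has the law of $U\mu+Z$, and the output $\varphi$ is fixed. On $G$, both $U\mu+Z$ and $U\mu-Z$ lie in $F$ whenever $\|Z\|_F\le1/2$. The symmetry of $Z$ and the triangle inequality then give
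\[
\E\big[\|SU\gamma-\varphi\|\,\mathbf 1\{U\gamma\in F\}\mid\Xi,\tau\big]\ge\E'\big[\|SZ\|\,\mathbf 1\{\|Z\|_F\le1/2\}\big].
\]
On $G$, \eqref{eq:jensen} gives $\E'\|Z\|_F\le1/32$, so $\|Z\|_F>1/2$ with probability at most $1/16$. By Cauchy--Schwarz and \eqref{eq:moment}, the right side is at least $D-2D/4=D/2$. The left side has mean at most $\varepsilon$ given $\Xi$, which proves \eqref{eq:fit}.

\medskip\noindent\textbf{Step 3: Leaving out one draw.}
Keep $\Xi$ fixed, and fix $t>0$ and a group $j$. For $i$ in this group, let $\Xi^{-i}$ be the sample without $f_i$. The transcript of a run on $\Xi^{-i}$ has law $P^i$. Let $L^{-i}$ and $\mu^{-i}$ be the rule and least-squares solution built from $(\Xi^{-i},\tau)$, where we insert a zero in coordinate $i$ of $\mu^{-i}$. Define
\[
B_i=\big\{\tau:(\Xi^{-i},\tau)\text{ is tame and }\|Sf_i-L^{-i}f_i\|>t\big\}.
\]
On $C_i$, Lemma~\ref{lem:delete}(c) with $x=\mu$ and with $x=\Pi e_i$ gives, $P$-almost surely,
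\[
\mu=\mu^{-i}+\frac{\mu_ir_i}{1-\ell_i},\qquad a_j(Sf_i-L^{-i}f_i)=\frac{\rho_i}{1-\ell_i}.
\]
The second identity is the leave-one-out residual formula from linear regression~\cite{allen}. It shows that $\|\rho_i\|>a_jt/2$ on $B_i\cap C_i$.

On the same event, $w(\Xi)\le1/64+a_j\le1/32$ and $|\mu-\mu^{-i}|\le\sqrt2$. By \eqref{eq:jensen}, $\|U\mu\|_F\le1/4+\sqrt\pi/32<1/2$, so $G$ occurs. Using \eqref{eq:cotype}, and then \eqref{eq:jensen} to pass from one group to the whole sample, we get
\[
\sum_{i\in\text{group }j}\mathbf 1_{B_i\cap C_i}\le\mathbf 1_G\,\frac{2}{a_jt}\sum_{i\in\text{group }j}\|\rho_i\|\le\mathbf 1_G\,\frac{2KN_j^{1-1/q}}{a_jt}\,D .
\]
Combining this with \eqref{eq:fit}, Lemma~\ref{lem:delete}(b), and $\sum_i\ell_i\le n$ yields
\begin{equation}\label{eq:loo}
\sum_{i\in\text{group }j}P^i(B_i)\le3n+\frac{4K\varepsilon N_j^{1-1/q}}{a_jt}.
\end{equation}

\medskip\noindent\textbf{Step 4: A fresh draw.}
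Let $f\sim\nu$ be independent of everything else. The Poisson law satisfies $k\Pr(N_j=k)=m_j\Pr(N_j=k-1)$. Hence every measurable $\Phi\ge0$ that ignores the order within groups satisfies
\[
\E\sum_{i\in\text{group }j}\Phi(f_i,\Xi^{-i})=m_j\,\E\,\Phi(f,\Xi).
\]
Apply this to the left side of \eqref{eq:loo}. Since $\E N_j^{1-1/q}\le m_j^{1-1/q}$ and $1/p-1/q\le1$, we obtain
\[
\Pr(\text{tame},\ \|Sf-Lf\|>t)\le\frac{3n}{m_j}+\frac{4K\varepsilon}{a_jm_j^{1/q}t}\le3\cdot2^{-j}+2^{3j/2}\,\frac\Theta t .
\]
The left side does not depend on $j$. For $t=s\Theta$ with $1\le s\le R$, choose $j=\lfloor\frac25\log_2s\rfloor$. The right side is then at most $7s^{-2/5}$. Therefore
\[
\E[\psi_L(f)\mid\text{tame}]\le1+\int_1^\infty\tfrac38s^{-5/8}\cdot14s^{-2/5}\,ds=211.
\]
Since $f$ is independent of $(\Xi,\tau)$, some realization of $L$ has $\int\psi_L\,d\nu\le211$.

\medskip\noindent\textbf{Step 5: Removing the prior.}
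Suppose that the convex hull of the functions $\psi_L$ misses the open convex set $\{\psi\in C(F):\max\psi<212\}$. The Hahn--Banach theorem separates the two sets by a nonzero functional. This functional is positive, because the open set is stable under subtracting nonnegative functions. By the Riesz theorem, we obtain a probability measure $\nu$ with $\int\psi_L\,d\nu\ge212$ for all $L$, contradicting Step 4.

So there is a finitely supported random linear rule with $\E\psi_L(f)<212$ for every $f\in F$. It is non-adaptive, and Markov's inequality gives
\[
\Pr(\|Sf-Lf\|>s\Theta)\le212\,s^{-3/8}\qquad(f\in F,\ 0<s<R).
\]
Steps 1--5 work for any $R\ge1$, which also justifies the remark after Corollary~\ref{cor:cases}.

\medskip\noindent\textbf{Step 6: Controlling the second moment.}
Run $11$ independent copies of this rule. Following~\cite{ny}, select an output that is the center of a smallest ball containing six of the outputs. If six outputs lie within $t$ of $Sf$, then this ball has radius at most $2t$ and contains one of them. The selected output then lies within $3t$ of $Sf$.

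Replace the selected output by $0$ if its norm exceeds $2E_0$. This never increases the error, and it bounds the error by $3E_0<3R\Theta$. Thus, for every $s>0$, the final error exceeds $3s\Theta$ with probability at most $\binom{11}{6}212^6s^{-9/4}$. Since $9/4>2$, its second moment is at most an absolute constant times $\Theta^2$. Letting $\varepsilon\downarrow\ad_n$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Use the class of Section~\ref{sec:quadratic} with
\[
r=\lceil2q\rceil,\qquad d=8Ar,\qquad M=\lfloor n/(2r)\rfloor,\qquad m=\lfloor n/(2d)\rfloor,\qquad n\ge2d .
\]
Then $rM+dm\le n$, $M\ge n/(4r)$, and $M\ge m\ge n/(4d)$. For $q=2$, let $S$ be the integral. For $q>2$, let $Sf=(H_i)_i\in\ell_q^M$. Constants below depend only on $p$, $q$, and $A$.

For $f^1,\dots,f^k\in F$ with stratum norms $s_{il}$, Jensen's inequality gives
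\[
\E\Big\|\sum_l\gamma_lf^l\Big\|_F^p\le\sum_i\Big(\sum_ls_{il}^2\Big)^{p/2}\le\sum_{i,l}s_{il}^p\le k .
\]
So \eqref{eq:type} holds with $T=1$. For $x_l\in\ell_q^M$, Jensen's inequality also gives
\[
\sqrt{\pi/2}\;\E\Big\|\sum_l\gamma_lx_l\Big\|_q\ge\Big\|\Big(\sum_lx_l^2\Big)^{1/2}\Big\|_q\ge\Big(\sum_l\|x_l\|_q^q\Big)^{1/q},
\]
and \eqref{eq:cotype} follows from H\"older's inequality. The scalar case is the same.

\medskip\noindent\textbf{Non-adaptive error.}
Choose a stratum $I$ uniformly, let $Q_I$ be uniform on the Frobenius unit sphere, and set the other matrices to zero. Fix any list of $An$ queries. At most $An/d\le M/2$ strata receive $d$ or more of them.

If $I$ is any other stratum, choose a unit vector $x$ orthogonal to its query points. The reflection $Q\mapsto Q-2(x^\top Qx)xx^\top$ preserves both the law of $Q_I$ and the answers, and it changes $H_I$ by $-2x^\top Q_Ix$. So any estimate of $H_I$ has mean absolute error at least $\E|x^\top Q_Ix|$, a positive number depending only on $d$. Averaging over $I$ and the seed gives $\non_{An}\ge c/M$ for $q=2$, and $\non_{An}\ge c$ for $q>2$.

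\medskip\noindent\textbf{Adaptive error.}
Strata with $s_i=0$ have $v_i=H_i=0$, and we omit them from the sums below. For the others, $|H_i|\le\sqrt d\,s_i$. From $|z^\top Q_iz|\le s_i|z|^2$ and \eqref{eq:smallball},
\[
(\E v_i^q)^{1/q}\le Cs_i,\qquad\Pr(v_i\le ts_i)\le\min(1,Ct^{r/2}).
\]
Since $r/2\ge2$, it follows that $v_i>0$ almost surely and $\E v_i^{-1}\le C/s_i$.

For $q=2$, the estimator \eqref{eq:active} is unbiased given the $v_i$. These are independent, so
\[
\E(\hat\theta-Sf)^2\le\frac1{mM^2}\sum_{i,j}H_i^2\,\E\frac{v_j}{v_i}\le\frac C{mM^2}\Big(\sum_is_i\Big)^2\le\frac C{mM^{2/p}} .
\]
Thus $\ad_n\le Cn^{-1/2-1/p}$, while $\non_{An}\ge c/n$.

For $q>2$, compute $H_i$ on the $m$ strata with the largest $v_i$, and output $0$ on the others. If stratum $i$ is not selected, then
\[
v_i\le\theta_i:=\Big(\frac1m\sum_{j\ne i}v_j^p\Big)^{1/p}.
\]
The variable $\theta_i$ is independent of $v_i$, and Minkowski's inequality in $L_{q/p}$ gives $(\E\theta_i^q)^{1/q}\le Cm^{-1/p}$. Since $q-p\le r/2$, we also have $\Pr(v_i\le ts_i)\le Ct^{q-p}$ for all $t\ge0$. Therefore
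\[
\E\|Sf-\varphi\|_q^q\le C\sum_is_i^q\,\E(\theta_i/s_i)^{q-p}\le Cm^{-(q-p)/p}\sum_is_i^p .
\]
Thus $\ad_n\le Cn^{1/q-1/p}$, while $\non_{An}\ge c$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

\begin{proof}
We first build one problem for each $h\ge1$. It combines Cauchy sketches~\cite{indyk} with a weighted random descent in a tree~\cite{knuth}.

\medskip\noindent\textbf{One level.}
Let $M=2^h$ and $\eta=1/(100h)$, and let $R$ be a large integer. Let $F_h$ be the $\ell_1$ unit ball in $\R^{M\times R}$. Draw independent uniform signs $\sigma_{ia}$, and independent arrays $c^1,\dots,c^{R^2}\in\R^{M\times R}$ with independent standard Cauchy entries. Let $\tilde c^l$ be $c^l$ rounded entrywise to $\eta\mathbb Z$. The queries are
\[
H_i(x)=\sum_a\sigma_{ia}x_{ia}\qquad\text{and}\qquad\lambda_{I,l}(x)=\sum_{i\in I}\sum_a\tilde c^l_{ia}x_{ia},
\]
where $I$ ranges over the dyadic intervals of $\{1,\dots,M\}$. The target is $S_h=\sum_iH_i$, so $|S_h|\le1$ on $F_h$. For large $R$, we can fix a realization with two properties.
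\begin{enumerate}
\item[(A)] For all $x$ and $t$, the fraction of $l$ with $|\langle c^l,x\rangle|\le t$ is within $\eta$ of $\Pr(\|x\|_1|\xi|\le t)$, where $\xi$ is standard Cauchy.
\item[(B)] For each $i$, each set $W$ of $M$ indices $l$, and each $\phi:(\eta\mathbb Z)^W\to[-1,1]$,
\[
\frac1R\sum_a\sigma_{ia}\,\phi\big((\tilde c^l_{ia})_{l\in W}\big)\le\frac12 .
\]
\end{enumerate}
For (A), note that $\langle c^l,x\rangle$ has the law of $\|x\|_1\xi$. Halfspaces in $\R^{MR}$ have VC dimension $MR+1$. The expected uniform deviation over $R^2$ samples is therefore $O(\sqrt{M/R})$~\cite{blm}, which tends to $0$.

For (B), fix $i$ and $W$, and let $(p_b)$ be the law of $(\tilde c^l_{ia})_{l\in W}$ on its countable range. The supremum over $\phi$ has mean at most $\sum_b\min(p_b,\sqrt{p_b/R})$, which tends to $0$ by dominated convergence. Changing the data for one $a$ moves the supremum by at most $2/R$. For large $R$, the bounded differences inequality~\cite{blm} bounds the failure probability by $e^{-R/32}$. There are at most $MR^{2M}$ choices of $(i,W)$, so a union bound proves (B).

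\medskip\noindent\textbf{Non-adaptive error at one level.}
Let $x$ be the coordinate vector of a uniform pair $(i,a)$, so that $S_hx=\sigma_{ia}$. Fix at most $M/2$ queries. With probability at least $1/2$, the query $H_i$ is not among them. Given such an $i$, the output is a function of $(\tilde c^l_{ia})_{l\in W}$ for some $W$ as in (B). We may assume that it lies in $[-1,1]$. Since $|\sigma-\phi|=1-\sigma\phi$, the overall mean absolute error is at least $1/4$.

\medskip\noindent\textbf{Adaptive error at one level.}
Let $s_I$ be the $\ell_1$ norm of $x$ on the rows in $I$. Rounding changes $\lambda_{I,l}(x)$ by at most $\eta s_I$. The variable $|\xi|$ has median $1$ and density at least $0.19$ on $[1/2,3/2]$. Suppose $s_I>0$ and $l$ is uniform. By (A), $|\lambda_{I,l}(x)|$ falls below $(1-\frac1{2h})s_I$ with probability at most $\frac12-\frac1{20h}$. The same bound holds for exceeding $(1+\frac1{2h})s_I$.

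Let $\hat s_I$ be the median of $O(h^3)$ independent such values. By Hoeffding's inequality and a union bound, with probability at least $1-1/M$ every $\hat s_I$ lies in $(1\pm\frac1{2h})s_I$. This includes the intervals with $s_I=0$. The algorithm computes each $\hat s_I$ only when first needed, and stores it.

Starting at the root, repeatedly move to a child interval with probability proportional to $\hat s$, returning $0$ if both estimates vanish. On reaching leaf $i$, return $H_i/\pi_i$, where $\pi_i$ is the product of the transition probabilities. If all estimates are accurate, then
\[
\pi_i\ge\Big(\frac{2h-1}{2h+1}\Big)^hs_{\{i\}}\ge\frac{|H_i|}3 .
\]
Given such estimates, the returned value is unbiased and at most $3$ in absolute value. Average $m\le M$ descents and clip the result to $[-1,1]$. This uses $O(h^4m)$ queries and has mean squared error at most $9/m+4/M\le13/m$.

\medskip\noindent\textbf{Combining the levels.}
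Let $F=\prod_hF_h$ with the product topology, let $X$ be its span, and let $S=\sum_h2^{-\alpha h}S_h$. Permit all queries of all levels. This problem is compact.

To view it as an integration problem, regard an input as a function on the countable set of queries. Multiply each $H_i$ at level $h$ by $2^{(2-\alpha)h}$ and give it mass $4^{-h}$. Give the sketches mass zero. The masses sum to $1$, and the integral is $S$.

Restricting inputs to the first level with $2^h\ge2n$ gives $\non_n\ge cn^{-\alpha}$. Reading every $H_i$ on the levels with $2^{h+1}\le n$ gives $\non_n\le Cn^{-\alpha}$.

For the adaptive bound, fix $m\ge2$. Read the levels with $2^h\le m$ exactly, use $m$ descents on each level with $m<2^h\le m^{1+1/(2\alpha)}$, and ignore the remaining levels. This takes $O(m\log^5m)$ queries. By the triangle inequality, the root mean squared error is $O(m^{-\alpha-1/2})$. Choosing $m$ of order $n/\log^5n$ completes the proof.
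\end{proof}

\end{document}
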